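# Corrected DaSGD: Keeping Overlapped Computation in Distributed Training up to a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** DaSGD hides communication by letting workers take $d$ local steps while an average is in flight. Its merge then discounts those steps by a factor $\xi$. We ask whether the discount is needed. We add a correction with gain $c$ that leaves the update rule of the averaged model unchanged. DaSGD is the case $c=0$. The case $\xi=c=1$ is the lossless merge of CoCoD-SGD, Delayed Gradient Averaging and LOSCAR-SGD. On smooth convex objectives with learning rate at most $1/L$, we prove that the worst-case growth factor of the squared error per round is exactly

$$\max\{1,\ \xi^2c(1+c)\}.$$

If $\xi^2c(1+c)<1$, the method attains the tight rate of Local SGD with communication fully hidden. If $\xi^2c(1+c)>1$, it can diverge exponentially on a strongly convex function of four variables, even when the workers have identical data and start at the minimizer. Thus the standard lossless merge can be unstable. All overlapped work can nevertheless be kept, provided that the gain is below $(\sqrt5-1)/2$, and this constant is sharp.

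## I. Introduction

Local SGD communicates once every $\tau$ steps, but its workers still wait for each average. Zhou et al. [1] removed this wait with DaSGD. A worker sends its weights, computes for $d$ more steps, and mixes its current weights with the stale average in proportions $\xi$ and $1-\xi$. They recommend $\tau=d+1$, so that nearly all computation overlaps with communication.

The overlapped gradients enter the averaged model with weight $\xi$, and the baseline in [1] is $\xi=0.25$. Much of the recovered work is therefore discarded. Other methods avoid this loss by adding each worker's whole recent progress to the stale average [2]–[4]. It is natural to ask what the discount buys, and how much overlapped work a merge can safely keep.

The difference appears at large learning rates. On smooth convex objectives, Local SGD can use a learning rate of order $1/L$ for every $\tau$. This is what allows $\tau$ local steps to make more progress than one large-batch step [5]. The existing guarantees for the lossless merge need a learning rate of order $1/(L\tau)$ or bounded gradients. We show that this reflects a real instability, and we locate its boundary.

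The contributions are as follows.

- We place DaSGD and the lossless merge in one family with parameters $(\xi,c)$, and determine its exact worst-case growth factor.
- For $\xi^2c(1+c)<1$, we prove the tight convex rate of Local SGD at every delay $d\le\tau$. To our knowledge, this is the first such guarantee for a merge that discards no work.
- For $\xi^2c(1+c)>1$, we construct a strongly convex objective on which the iterates diverge almost surely. For CoCoD-SGD, five workers suffice.
- We show that tuning a constant learning rate does not repair an unstable merge. Its worst-case error can remain larger by a factor of order $\tau$.

Section II reviews earlier work. Section III gives the algorithm and its convergence rate, and Section IV gives the divergence result. Section V compares the merges, Section VI discusses design choices and limitations, and Section VII concludes. All proofs are in the Appendix.

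## II. Background and Related Work

### A. Local SGD

Let $M$ workers minimize the same convex, $L$-smooth function $F$, using stochastic gradients of variance at most $\sigma^2$. They start within distance $B$ of a minimizer and run $R$ rounds of $\tau$ steps. Put $K=R\tau$. With a tuned learning rate and $\tau\ge2$, the worst-case error of Local SGD has order

$$
\frac{LB^2}{K}+\frac{\sigma B}{\sqrt{MK}}+\min\left\{\frac{\sigma B}{\sqrt K},\ \frac{(L\sigma^2B^4\tau)^{1/3}}{K^{2/3}}\right\}. \tag{1}
$$

The upper bound is due to Woodworth et al. [5]; see also [6]. Glasgow, Yuan and Ma [7] proved the matching lower bound, stated for the final iterate. Khaled et al. [8] extended the analysis at large local learning rates to outer optimizers. Communication is blocking in all these works.

### B. SGD Algorithms with Overlapped Communication

*1) Discounted merges.* DaSGD [1] and Overlap-Local-SGD [9] take a convex combination of current weights and a stale average. Both were analyzed for non-convex objectives, with learning rates that shrink as $\tau$ grows.

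*2) Lossless merges.* CoCoD-SGD [2] adds local progress to the stale average. Its non-convex bound is meaningful only when $\eta L\tau<1/4$, where $\eta$ is the learning rate. Delayed Gradient Averaging [3] performs the same merge when the delay is at most one round, and its analysis assumes bounded gradients. The closest recent work is LOSCAR-SGD [4], which adds sparsification and unequal worker speeds. At equal speeds, its non-convex theorem assumes $\eta\le1/(8L\tau)$ and bounded second moments.

Wang, Liang and Joshi [9] observed CoCoD-SGD diverging on a neural network with non-identical data. We know of no earlier proof of divergence for a common convex objective with $\eta\le1/L$.

### C. Proof Techniques

Using an earlier iterate as the comparator in a descent inequality is familiar from last-iterate analysis [10], and it is used for Local SGD in [8]. We use the Moreau envelope as a potential, following Davis and Drusvyatskiy [11]. Our treatment of small learning rates follows [5], [6].

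The counterexample turns a vector through many small projections with little loss of length. This device underlies Hundal's example for alternating projections [12], and Baillon's example for gradient flows is related [13].

## III. Corrected DaSGD

### A. Update Flow of Different Merges

In round $k$, worker $m$ starts at $x_k^{(m)}$. After $\tau-d$ local steps it reaches $y_k^{(m)}$, which it sends for averaging. After $d$ further steps it reaches $z_k^{(m)}$ and receives $\bar y_k$. Throughout, a bar denotes an average over workers.

DaSGD continues from $\xi z_k^{(m)}+(1-\xi)\bar y_k$. The lossless merge continues from $z_k^{(m)}-(y_k^{(m)}-\bar y_k)$. Corrected DaSGD first subtracts a fraction $c$ of the old disagreement, and then applies the DaSGD merge.

### B. Execution Time

The messages and their timing are those of DaSGD. The correction requires one stored copy of the weights and one vector operation per round. Communication is hidden whenever it takes no longer than $d$ local steps.

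### C. Convergence Analysis

*1) Update rule.* Let $1\le d\le\tau$. Starting from $x_{k,0}^{(m)}=x_k^{(m)}$, set

$$
x_{k,j+1}^{(m)}=x_{k,j}^{(m)}-\eta g_{k,j}^{(m)},\qquad y_k^{(m)}=x_{k,\tau-d}^{(m)},\qquad z_k^{(m)}=x_{k,\tau}^{(m)},
$$

$$
x_{k+1}^{(m)}=\xi\left[z_k^{(m)}-c\left(y_k^{(m)}-\bar y_k\right)\right]+(1-\xi)\bar y_k. \tag{2}
$$

We take $0<\xi\le1$ and $0\le c\le1$. We exclude $(\xi,c)=(1,0)$, which ignores all messages.

Averaging (2) gives $\bar x_{k+1}=\xi\bar z_k+(1-\xi)\bar y_k$ for every $c$. In particular, no work is discarded when $\xi=1$. Define

$$
\Lambda=\xi^2c(1+c),\qquad \hat x=\frac1K\sum_{k=0}^{R-1}\sum_{j=1}^{\tau}\bar x_{k,j}.
$$

*2) Assumptions.*

- The function $F$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $F^*$ at $x^*$.
- The gradients are $g_{k,j}^{(m)}=\nabla F(x_{k,j}^{(m)})+\zeta_{k,j}^{(m)}$. Given the past, the noises are independent across workers, have mean zero, and have second moment at most $\sigma^2$.
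- All workers start at one point within distance $B$ of $x^*$.

*3) Convergence rate.*

**Theorem 1 (Convergence of Corrected DaSGD).** Let $0<\eta\le1/L$.

(i) If $\Lambda<1$, or if $d\le\tau/3$, then

$$
\mathbb E F(\hat x)-F^*\le C\left[\frac{B^2}{\eta K}+\frac{\eta\sigma^2}{M}+\eta\sigma^2\min\{1,\eta L\tau\}\right],
$$

where $C$ depends only on $\xi$ and $c$.

(ii) For every $(\xi,c)$ and every $r>\max\{1,\Lambda\}$,

$$
\frac1M\sum_{m=1}^M\mathbb E\|x_k^{(m)}-x^*\|^2\le C r^k\left(B^2+\eta^2\sigma^2\tau\right),
$$

where $C$ depends only on $\xi$, $c$ and $r$.

**Corollary 1.** Under either condition in (i), a tuned learning rate gives the rate (1), up to a factor depending only on $\xi$ and $c$. In particular, this holds at every delay $d\le\tau$ when $\xi=1$ and $0<c<(\sqrt5-1)/2$.

## IV. Divergence Results

### A. Growth Rate

**Theorem 2 (Divergence above the threshold).** Let $1<r<\Lambda$. For every sufficiently large $M$, there are constants $s_0,R_0\ge1$ and $\epsilon_0,p_0\in(0,1)$, depending only on $\xi,c,r,M$, with the following property. Whenever

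$$
\min\{1,\eta L\}\,d\ge s_0,\qquad d\le\tau\le(1+\epsilon_0)d, \tag{3}
$$

there is an $L$-smooth, strongly convex, piecewise quadratic $F:\mathbb R^4\to\mathbb R$ for which the statements below hold. All workers start at $x^*$, and the noises are independent $N(0,\sigma^2I/4)$ vectors with any $\sigma>0$.

(i) Almost surely, $\max_m\|x_k^{(m)}-x^*\|\to\infty$.

(ii) With probability at least $p_0$, we have $\|\bar x_k-x^*\|^2\ge\eta^2\sigma^2\tau\,r^k$ for all $k\ge1$.

(iii) For $R\ge R_0$, we have $\mathbb EF(\hat x)-F^*\ge\eta\sigma^2r^R$.

When $\xi=c=1$, one may take any $M\ge5$ and any $1<r<2-2/M$.

Theorems 1(ii) and 2(ii) match. Taken over all objectives, worker counts, schedules and $\eta\le1/L$, the supremum of the exponential growth factor of the mean squared distance to $x^*$ is $\max\{1,\Lambda\}$. (The factor 1 is attained by a constant objective.) For large $d$, condition (3) covers the schedule $\tau=d$ of [2] and the schedule $\tau=d+1$ of [1].

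### B. Source of the Instability

Quadratics do not reveal this behavior. Along an eigenvector with curvature $\mu$, a round multiplies the disagreement by $\xi u^{\tau-d}(u^d-c)$, where $u=1-\eta\mu\in[0,1]$. This multiplier has modulus at most one.

On a general convex function, many gradient steps can approximate a reflection. Our objective is nearly flat on a wedge in a plane. Gradient descent takes a point beside the wedge, turns it through an extra dimension, and sets it down at its mirror image inside the wedge.

One worker follows this path while the others remain inside the wedge. The stale correction then throws that worker out on the opposite side, farther from the minimizer than before. The process repeats with the two sides exchanged.

## V. Performance Evaluation

All merges in (2) have the same schedule, so they can be compared at equal $K$. A small learning rate avoids Theorem 2, but gives up the benefit of local steps.

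**Corollary 2.** Let $\Lambda>1$, and fix $r$ and $M$ as in Theorem 2. Suppose that

$$
s_0\le d\le\tau\le(1+\epsilon_0)d,\qquad R\ge\max\left\{R_0,\frac{2\log\tau}{\log r}\right\},\qquad \sigma=\frac{LB}{\sqrt K}.
$$

For every constant learning rate $\eta>0$, some problem satisfying the assumptions has

$$
\mathbb EF(\hat x)-F^*\ge\frac{\tau}{32s_0}\cdot\frac{LB^2}{K}.
$$

At this noise level, Theorem 1 with $\eta=1/L$ gives $O(LB^2/K)$ whenever $\Lambda<1$. Table I summarizes the comparison.

**Table I. Worst-case error in the setting of Corollary 2.**

| Merge | $\xi$ | $c$ | $\Lambda$ | Error after tuning $\eta$ |
|---|---|---|---|---|
| DaSGD [1] | 0.25 | 0 | 0 | $O(LB^2/K)$ |
| Standard lossless merge [2]–[4] | 1 | 1 | 2 | $\Omega(\tau LB^2/K)$ |
| Full correction with a discount | 2/3 | 1 | 8/9 | $O(LB^2/K)$ |
| Lossless merge with half correction | 1 | 1/2 | 3/4 | $O(LB^2/K)$ |

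## VI. Design Strategies and Discussion

### A. To Keep All the Work, Damp the Correction

For $\xi=1$, the boundary is $c=(\sqrt5-1)/2$. A simple safe rule is

$$x_{k+1}^{(m)}=z_k^{(m)}-\tfrac12\left(y_k^{(m)}-\bar y_k\right).$$

### B. To Keep the Full Correction, Discount the Work or Lengthen the Round

For $c=1$, the merge is $\bar y_k+\xi(z_k^{(m)}-y_k^{(m)})$, and the boundary is $\xi=1/\sqrt2$. Alternatively, taking $\tau\ge3d$ makes every merge in (2) safe.

### C. Scope of the Results

The results concern a common convex objective and delays of at most one round. They are worst-case statements. The constant $s_0$ in our construction is very large, and we do not claim that this mechanism explains the experiment in [9].

On the curve $\Lambda=1$, we exclude exponential growth but do not settle the convergence rate for long delays. For $\Lambda>1$, we do not determine the largest safe ratio $d/\tau$.

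## VII. Conclusion

The stability of corrected delayed averaging is governed by the single quantity $\xi^2c(1+c)$. Below one, overlapping communication preserves the tight convex rate of Local SGD. Above one, it can cause exponential divergence. The discount in DaSGD can be removed entirely if the stale correction is damped below the inverse golden ratio.

## Appendix: Analysis of Corrected DaSGD

### A. Notation

Translate so that $x^*=0$ and $F^*=0$. For a tuple $u=(u^{(1)},\dots,u^{(M)})$, put

$$
\|u\|^2=\frac1M\sum_m\|u^{(m)}\|^2,\qquad |u|^2=\mathbb E\|u\|^2,\qquad \mathcal F(u)=\frac1M\sum_m\mathbb EF(u^{(m)}).
$$

Identify $\bar u$ with a constant tuple and write $\tilde u=u-\bar u$. Then $|u|^2=|\bar u|^2+|\tilde u|^2$. Set

$$
\nu=\eta^2\sigma^2\tau,\qquad \gamma=1-\xi(1-c)\in(0,1],\qquad H_k=\eta\sum_{j=1}^\tau\mathcal F(x_{k,j}),
$$

$$
X_k=|\tilde x_k|^2,\qquad Y_k=|\tilde y_k|^2,\qquad Z_k=|\tilde z_k|^2.
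$$

The Moreau envelope

$$F_\lambda(x)=\min_u\left\{F(u)+\frac{\|u-x\|^2}{2\lambda}\right\}$$

is convex and $1/\lambda$-smooth, and $0\le F_\lambda\le F$. The minimizer is denoted $\operatorname{prox}_{\lambda F}(x)$, and this map acts on tuples worker by worker. Define $\mathcal F_\lambda$ in the same way as $\mathcal F$.

We also use the standard fact that a gradient step of size at most $1/L$ on a convex $L$-smooth function is nonexpansive.

### B. Update Rule

Rule (2) splits into

$$
\bar x_{k+1}=\xi\bar z_k+(1-\xi)\bar y_k,\qquad \tilde x_{k+1}=\xi(\tilde z_k-c\tilde y_k). \tag{4}
$$

The threshold comes from the following identity. It holds in any inner product space, as expanding both sides shows:

$$
\begin{aligned}
&|z-cy|^2+c\,|y+z-(1+c)v|^2\\
&\qquad=(1-c^2)\left(|z|^2-c|v|^2\right)+c(1+c)\left(|y-v|^2+|z-v|^2\right).
\end{aligned} \tag{5}
$$

### C. Proof of Convergence Rate

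In this part $\eta\le1/L$.

**Lemma 1.** Let $x=x_{k,j}$ and $x^+=x_{k,j+1}$. Let $u$ be a square-integrable tuple determined before this step. Then:

(a) $|x^+-u|^2\le|x-u|^2-2\eta\left(\mathcal F(x^+)-\mathcal F(u)\right)+2\eta^2\sigma^2$.

(b) $|\tilde x^+|^2\le|\tilde x|^2+\eta^2\sigma^2$. In particular, $Y_k,Z_k\le X_k+\nu$.

(c) $\mathcal F_\lambda(x^+)\le\mathcal F_\lambda(x)+\eta^2\sigma^2/(2\lambda)$ for every $\lambda>0$.

(d) $|\bar x^+|^2\le|\bar x|^2-2\eta\mathcal F(\bar x^+)+2\eta^2\sigma^2/M+\eta L|\tilde x|^2$.

*Proof.* (a) For one worker, smoothness and convexity give

$$F(x^+)-F(u)\le\langle\nabla F(x),x^+-u\rangle+\tfrac L2\|x^+-x\|^2.$$

Substitute $\nabla F(x)=g-\zeta$. The claim follows from $\eta L\le1$ and the identities

$$
2\eta\langle g,x^+-u\rangle=\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2,\qquad -\mathbb E\langle\zeta,x^+-u\rangle=\eta\,\mathbb E\|\zeta\|^2.
$$

(b) We have $\|\tilde x\|^2=\frac1{2M^2}\sum_{m,l}\|x^{(m)}-x^{(l)}\|^2$. An exact gradient step increases none of these distances. The noise adds at most $\eta^2\sigma^2$ in expectation.

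(c) For one worker, let $x'=x-\eta\nabla F(x)$ and $u=\operatorname{prox}_{\lambda F}(x)$. If $F(x')\le F(u)$, then $F_\lambda(x')\le F(u)\le F_\lambda(x)$. Otherwise, (a) without noise gives $\|x'-u\|\le\|x-u\|$, and again $F_\lambda(x')\le F_\lambda(x)$. Smoothness of $F_\lambda$ bounds the effect of the noise.

(d) For each $m$, smoothness and convexity give

$$F(\bar x^+)\le\langle\nabla F(x^{(m)}),\bar x^+\rangle+\tfrac L2\|\bar x^+-x^{(m)}\|^2.$$

The last term averages to $\frac L2(\|\bar x^+-\bar x\|^2+\|\tilde x\|^2)$. Now proceed as in (a), noting that the averaged noise has variance at most $\sigma^2/M$. ∎

The next lemma bounds how far a round can move from the previous endpoints, up to a term that telescopes.

**Lemma 2.** Fix $\epsilon\in(0,1)$ and put

$$
\kappa=\frac{1+\epsilon}{1-\epsilon},\qquad t=\eta(2\tau-d),\qquad \lambda=\frac{\epsilon t}{4},\qquad P_k=\frac{2t}{1-\epsilon}\mathcal F_\lambda(z_k).
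$$

For $k\ge1$ and $v=\bar z_{k-1}+\xi\tilde z_{k-1}$,

$$
|y_k-v|^2+|z_k-v|^2\le2\kappa|x_k-v|^2+P_{k-1}-P_k+C_\epsilon\nu.
$$

Moreover, $P_0\le C_\epsilon(B^2+\nu)$. The constant $C_\epsilon$ depends only on $\epsilon$.

*Proof.* Let $u=\operatorname{prox}_{\lambda F}(v)$ and $\delta=u-v$. Since $v=\xi z_{k-1}+(1-\xi)\bar z_{k-1}$, convexity of $F_\lambda$ gives

$$\mathcal F(u)=\mathcal F_\lambda(v)-\frac{|\delta|^2}{2\lambda}\le\mathcal F_\lambda(z_{k-1})-\frac{|\delta|^2}{2\lambda}.$$

By Lemma 1(c), for every $k\ge0$ and $j\le\tau$,

$$
\mathcal F(x_{k,j})\ge\mathcal F_\lambda(z_k)-\frac{\nu}{2\lambda}. \tag{6}
$$

Sum Lemma 1(a) over the first $\tau-d$ steps, sum it again over all $\tau$ steps, and add the results. This yields

$$
|y_k-u|^2+|z_k-u|^2\le2|x_k-u|^2-\frac4\epsilon|\delta|^2+E,
$$

where $E=(1-\epsilon)(P_{k-1}-P_k)+(4+4/\epsilon)\nu$.

Write $D=|y_k-v|^2+|z_k-v|^2$ and $D'=2|x_k-v|^2$. Substituting $u=v+\delta$ gives

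$$
\begin{aligned}
D&\le D'+2\,\mathbb E\langle\delta,y_k+z_k-2x_k\rangle-\frac4\epsilon|\delta|^2+E\\
&\le D'+\frac\epsilon4|y_k+z_k-2x_k|^2+E\\
&\le D'+\epsilon(D+D')+E.
\end{aligned}
$$

The last step applies Cauchy–Schwarz to the four summands $y_k-v$, $z_k-v$, $v-x_k$ and $v-x_k$. Rearranging proves the first claim.

Lemma 1(a) with $u=0$ gives $2H_0\le B^2+2\nu$. Since $\eta\tau\le t\le2\eta\tau$, inequality (6) gives $t\mathcal F_\lambda(z_0)\le2H_0+4\nu/\epsilon$. This proves the second claim. ∎

**Lemma 3.** Let $\xi>1/2$, $r\ge1$ and $r>\Lambda$. There is $C=C(\xi,c,r)$ such that, for every $n$,

$$
\Sigma_n:=\sum_{k=0}^nr^{-k}X_k\le C\left(B^2+\nu\sum_{k=0}^nr^{-k}\right).
$$

*Proof.* Put $\beta=\xi^2(1-c^2)$, so that $0\le\beta<1$. Define

$$
\theta(\kappa)=\frac\beta r\left(1-\frac{c\xi^2}{r}\right)+\frac{2\kappa\Lambda\xi^2c^2}{r^2}.
$$

Direct expansion gives

$$r^2\left(1-\theta(1)\right)=(r-\Lambda)(r+\Lambda-\beta)>0.$$

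We can therefore choose $\epsilon$ in Lemma 2 so small that $\theta(\kappa)<1$ and $4\kappa(1-\xi)^2\le1$.

Let $G_k=|\bar y_k-\bar z_k|^2$. With $v$ as in Lemma 2, equation (4) gives

$$|x_k-v|^2=\xi^2c^2Y_{k-1}+(1-\xi)^2G_{k-1}.$$

Also, $|\bar y_k-\bar v|^2+|\bar z_k-\bar v|^2\ge G_k/2$. Setting $\Psi_k=P_k+G_k/2\ge0$, we obtain from Lemma 2

$$
|\tilde y_k-\tilde v|^2+|\tilde z_k-\tilde v|^2\le2\kappa\xi^2c^2Y_{k-1}+\Psi_{k-1}-\Psi_k+C\nu.
$$

Apply (5) to $\tilde y_k$, $\tilde z_k$ and $\tilde v=\xi\tilde z_{k-1}$, and multiply by $\xi^2$. For $k\ge1$ this gives

$$
X_{k+1}\le\beta Z_k-\beta c\xi^2Z_{k-1}+2\kappa\Lambda\xi^2c^2Y_{k-1}+\Lambda(\Psi_{k-1}-\Psi_k)+C\nu. \tag{7}
$$

The initial terms satisfy $X_0=0$, $Y_0,Z_0\le\nu$ and $X_1\le4\nu$. Since $|y_0|^2,|z_0|^2\le B^2+2\nu$, we also have $\Psi_0\le C(B^2+\nu)$.

Multiply (7) by $r^{-k-1}$ and sum over $1\le k\le n$. The weights are nonincreasing, so the $\Psi$ terms contribute at most $\Lambda\Psi_0$. The coefficient of $r^{-k}Z_k$ is $\frac\beta r(1-c\xi^2/r)\ge0$ for $1\le k<n$, and $\beta/r$ for $k=n$. Using $Y_k,Z_k\le X_k+\nu$, we get

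$$
\Sigma_{n+1}\le\max\{\theta(\kappa),\beta/r\}\,\Sigma_n+C\left(B^2+\nu\sum_{k=0}^nr^{-k}\right).
$$

The maximum is less than one and $\Sigma_n\le\Sigma_{n+1}$, which proves the lemma. ∎

**Lemma 4.** If $\eta L\tau\le\gamma/6$, then for every $(\xi,c)$,

$$
\mathbb EF(\hat x)\le\frac1\xi\left(\frac{B^2}{2\eta K}+\frac{\eta\sigma^2}{M}+\frac{2L\nu}{\gamma}\right).
$$

*Proof.* By (4), $\tilde x_{k+1}=U-V$, where

$$
U=(1-\gamma)\tilde y_k-\xi\eta\sum_{j=\tau-d}^{\tau-1}\tilde\zeta_{k,j},\qquad V=\xi\eta\sum_{j=\tau-d}^{\tau-1}\widetilde{\nabla F(x_{k,j})}.
$$

Orthogonality of the noise terms and Lemma 1(b) give $|U|^2\le(1-\gamma)X_k+\nu$. Smoothness, applied to pairs of workers, gives $|V|\le\eta L\tau\sqrt{X_k+\nu}$. Hence

$$
X_{k+1}\le(1-\gamma)X_k+\nu+3\eta L\tau(X_k+\nu)\le\left(1-\frac\gamma2\right)X_k+\frac32\nu.
$$

By induction $X_k\le3\nu/\gamma$, and so $|\tilde x_{k,j}|^2\le4\nu/\gamma$.

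Convexity and (4) give $|\bar x_{k+1}|^2\le\xi|\bar z_k|^2+(1-\xi)|\bar y_k|^2$. Lemma 1(d) then yields

$$
|\bar x_{k+1}|^2\le|\bar x_k|^2-2\xi\eta\sum_{j=1}^\tau\mathcal F(\bar x_{k,j})+\frac{2\nu}M+\frac{4\eta L\tau\nu}{\gamma}.
$$

Sum over $k$ and apply Jensen's inequality. ∎

**Proof of Theorem 1.** Put $J_k=X_{k+1}-\xi Z_k-(1-\xi)Y_k$. By (4),

$$|x_{k+1}|^2\le\xi|z_k|^2+(1-\xi)|y_k|^2+J_k.$$

Lemma 1(a) with $u=0$ now gives

$$
|x_{k+1}|^2+2\xi H_k\le|x_k|^2+2\nu+J_k. \tag{8}
$$

We always have $J_k\le X_{k+1}$. If $\xi\le1/2$, then $J_k\le0$. Indeed, in that case $\xi c/(1-\xi)\le1$, and $\tilde x_{k+1}$ is the convex combination of $\tilde z_k$ and $-\frac{\xi c}{1-\xi}\tilde y_k$ with weights $\xi$ and $1-\xi$.

For (ii), these observations and Lemma 3 give $J_k\le Cr^k(B^2+\nu)$. Summing (8) proves the claim.

For (i), we first show that

$$
\sum_{k<R}H_k\le C(B^2+R\nu). \tag{9}
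$$

If $\Lambda<1$, this follows by summing (8), using Lemma 3 with $r=1$ when $\xi>1/2$.

Suppose instead that $d\le\tau/3$. Writing $\tilde z_k-c\tilde y_k=(1-c)\tilde z_k+c(\tilde z_k-\tilde y_k)$ shows that $J_k\le\xi|z_k-y_k|^2$. Let $\lambda=\eta d/4$ and $u=\operatorname{prox}_{\lambda F}(y_k)$. Summing Lemma 1(a) over the last $d$ steps, and using $F\ge0$, gives

$$|z_k-u|^2+3|u-y_k|^2\le2\eta d\,\mathcal F_\lambda(y_k)+2\nu.$$

The left side is at least $\frac34|z_k-y_k|^2$.

By Lemma 1(c), $\mathcal F_\lambda(y_k)\le\mathcal F(x_{k,j})+4\eta\sigma^2$ for each of the $2d$ indices $\tau-3d<j\le\tau-d$. Thus $2\eta d\,\mathcal F_\lambda(y_k)\le H_k+3\nu$. It follows that $J_k\le\frac43\xi(H_k+5\nu)$, and summing (8) again gives (9).

By (9) and Jensen's inequality,

$$\mathbb EF(\hat x)\le C\left(\frac{B^2}{\eta K}+\eta\sigma^2\right).$$

This proves (i) when $\eta L\tau>\gamma/6$. Lemma 4 proves it otherwise. ∎

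**Proof of Corollary 1.** Apply Theorem 1(i) with the better of

$$
\eta=\min\left\{\frac1L,\frac{B}{\sigma\sqrt K}\right\}\quad\text{and}\quad\eta=\min\left\{\frac1L,\frac{B\sqrt M}{\sigma\sqrt K},\left(\frac{B^2}{L\sigma^2\tau K}\right)^{1/3}\right\}.\qquad∎
$$

### D. Proof of Divergence

In this part tuples are set in bold, to distinguish them from points of $\mathbb R^4$. Let $\Pi=\operatorname{span}(e_1,e_2)$. For $\alpha\in(0,\pi/4)$, define

$$
n_\pm=-\sin\alpha\,e_1\pm\cos\alpha\,e_2,\qquad \mathcal W=\{p\in\Pi:\langle n_+,p\rangle\le0,\ \langle n_-,p\rangle\le0\}.
$$

The wedge $\mathcal W$ consists of the polar angles in $[-\alpha,\alpha]$. Let $Sp=p-2\langle n_+,p\rangle n_+$ be the reflection in its upper edge. Then $S\mathcal W$ consists of the angles in $[\alpha,3\alpha]$. Interiors are taken in $\Pi$. Finally, define the isometry

$$Q(u_1,u_2,u_3,u_4)=(u_1,-u_2,u_4,u_3).$$

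**Lemma 5 (Reflection by gradient descent).** For every $\alpha\in(0,\pi/4)$ and $\epsilon>0$, there are $s\ge1$ and a convex, 1-smooth, piecewise quadratic function $h\ge0$ with $h(0)=0$, $h\circ Q=h$ and $\partial_1h\le0$, such that the following holds. For every integer $d\ge s$, the map $T=(I-\frac sd\nabla h)^d$ satisfies:

(a) $Tp=p$ for $p\in\mathcal W$.

(b) $\|Tp-Sp\|\le\epsilon\|p\|$ for $p\in S\mathcal W$.

(c) $\operatorname{dist}(Tu,\Pi)\le\epsilon\|u\|$ for $u\in\mathbb R^4$.

*Proof.* For $N\ge3$, $\theta_j=j\pi/N$ and $0<\omega\le1/3$, put

$$
\psi(a,b)=\frac12\sum_{j=0}^N\omega^{j+1}\left(a\sin\theta_j-b\cos\theta_j\right)_+^2,
$$

$$
h(u)=\psi(\langle n_+,u\rangle,u_3)+\psi(\langle n_-,u\rangle,u_4).
$$

The function $\psi$ is convex and $1/2$-smooth. It satisfies

$$\partial_a\psi\ge0,\qquad \psi(a,0)=0\ \text{ for }a\le0,\qquad \psi(a,b)\ge\tfrac12\omega^{N+1}b^2.$$

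The stated properties of $h$ follow, and so does (a). The usual gradient descent bound gives $h(Tu)\le\|u\|^2/(2s)$. Hence (c) holds once $s\ge\epsilon^{-2}\omega^{-N-1}$.

We next show that gradient descent on $\psi$, with step $\eta'=s/d\le1$, takes $(1,0)$ to within $\epsilon$ of $(-1,0)$. Put

$$q_j=\cos^j(\pi/N)\,(\cos\theta_j,\sin\theta_j).$$

Thus $q_j$ is the projection of $q_{j-1}$ onto the line at angle $\theta_j$. For $j=1,\dots,N$, let stage $j$ consist of $\lceil\Gamma/(\eta'\omega^{j+1})\rceil$ steps, where $\Gamma$ is chosen below.

Let $\psi_j$ be the sum of the terms of $\psi$ with index at most $j$. On the segment $[q_{j-1},q_j]$, the terms with index below $j$ have zero gradient. Gradient descent on $\psi_j$ from $q_{j-1}$ therefore follows this segment, and ends the stage within $e^{-\Gamma}$ of $q_j$.

On the unit ball, $\|\nabla\psi-\nabla\psi_j\|\le2\omega^{j+2}$. By nonexpansiveness, replacing $\psi_j$ by $\psi$ adds an error of at most $2\omega(\Gamma+1)$ during the stage, and earlier errors do not grow. After $N$ stages, the distance to $q_N$ is at most

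$$N\left(e^{-\Gamma}+2\omega(\Gamma+1)\right).$$

Further steps cannot increase this distance, because $q_N$ minimizes $\psi$.

Choose $N$ with $1-\cos^N(\pi/N)\le\epsilon/2$. Then choose $\Gamma$, and then $\omega$, to make the displayed error at most $\epsilon/2$. All stages fit within $d$ steps if $s\ge\sum_{j=1}^N(\Gamma\omega^{-j-1}+1)$.

Now let $p\in S\mathcal W$ and $a_0=\langle n_+,p\rangle\ge0$. Run gradient descent from $p$ on the first summand of $h$ alone. By homogeneity, it ends within $\epsilon a_0$ of $Sp$.

Along this run, $u_4=0$, and nonexpansiveness keeps $\langle n_+,u\rangle$ in $[-a_0,a_0]$. The projection of the iterate onto $\Pi$ thus lies on the segment $[p,Sp]$, where $\langle n_-,\cdot\rangle\le0$. So the second summand of $h$ has zero gradient throughout. The run is therefore gradient descent on $h$, which proves (b). ∎

We now study an ideal round, in which worker 1 is reflected and the others stay still. For $\mathbf p\in\Pi^M$, apply the merge (2) with

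$$\mathbf y=\mathbf p,\qquad \mathbf z=(Sp^{(1)},p^{(2)},\dots,p^{(M)}),$$

and then apply $Q$ to every worker. This defines a linear map $\mathcal A$ on $\Pi^M$.

**Lemma 6.** Let $1<r<\Lambda$. For every sufficiently large $M$, there is $\alpha\in(0,\pi/4)$ such that $\mathcal A$ has a simple eigenvalue $\rho>\sqrt r$ exceeding all other eigenvalues in modulus. Its eigenvector $\mathbf v$ can be chosen so that

$$Sv^{(1)},\,v^{(2)},\dots,v^{(M)}\in\operatorname{int}\mathcal W,\qquad \langle e_1,\bar v\rangle>0.$$

For $\xi=c=1$, this holds whenever $M\ge5$ and $r<2-2/M$.

*Proof.* Write $p=p^{(1)}$, and let $q$ be the mean of the other workers. Their deviations from $q$ are multiplied by $(1-\gamma)Q$, which has norm at most one. The remaining coordinates evolve by

$$
p\mapsto Q\left[\xi(S-cI)p+\gamma q+\frac\gamma M(p-q)\right],\qquad q\mapsto Q\left[q+\frac\gamma M(p-q)\right]. \tag{10}
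$$

Choose $\ell>0$ with $r/\xi^2<\ell^2<c(1+c)$. Then $1<\ell<1+c$, so we may define $\alpha$ by

$$\chi:=\cos2\alpha=\frac{\ell^2+1-c^2}{2\ell}\in(0,1).$$

On $\Pi$,

$$
Q(S-cI)=\begin{pmatrix}\chi-c&\sin2\alpha\\-\sin2\alpha&\chi+c\end{pmatrix}.
$$

Its eigenvalues are $\ell$ and $(1-c^2)/\ell<1$. An eigenvector for $\ell$ is $p_*=(1,\tan\phi)$, where $\tan\phi=(\ell+c-\chi)/\sin2\alpha>0$. The eigenvalue equation gives

$$Sp_*=\left(\ell+c,\,-(\ell-c)\tan\phi\right).$$

We have $\tan\alpha=(1-\chi)/\sin2\alpha$ and

$$
(\ell+c)(1-\chi)-(\ell-c)(\ell+c-\chi)=\frac{(c+c^2-\ell^2)(\ell+c-1)}{\ell}>0.
$$

It follows that

$$
\frac{\ell-c}{\ell+c}\tan\phi<\tan\alpha, \tag{11}
$$

so $Sp_*\in\operatorname{int}\mathcal W$.

At $1/M=0$, the map (10) is block triangular. Its simple dominant eigenvalue is $\rho_*=\xi\ell>\sqrt r$, with eigenvector $(p_*,0)$. For large $M$ it therefore has a real, simple, dominant eigenvalue $\rho_M\to\rho_*$, with eigenvector $(p_M,q_M)\to(p_*,0)$. The second equation in (10) gives

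$$
Mq_M\to\gamma(\rho_*Q-I)^{-1}p_*=\gamma\left(\frac1{\rho_*-1},\,-\frac{\tan\phi}{\rho_*+1}\right).
$$

Since $\rho_*\le\ell/c$, we have $\frac{\rho_*-1}{\rho_*+1}\le\frac{\ell-c}{\ell+c}$. By (11), the limit lies in $\operatorname{int}\mathcal W$. Both $p_M$ and $q_M$ have positive first coordinates for large $M$. This proves the general claim, with $\mathbf v=(p_M,q_M,\dots,q_M)$.

Now let $\xi=c=1$ and $M\ge5$. We choose $\chi=\cos2\alpha$ afresh. With $\delta=2\langle n_+,p^{(1)}\rangle$, the map $\mathcal A$ sends worker 1 to $Q\bar p-\delta n_-$ and all others to $Q\bar p$. Its nonzero eigenvalues, with multiplicity, are thus those of

$$
(\bar p,\delta)\mapsto\left(Q\bar p-\frac{\delta}{M}n_-,\ 2\langle n_-,\bar p\rangle+2\chi\delta\right).
$$

The characteristic polynomial is $(\rho^2-1)(\rho-2\chi)+\frac2M(\rho-\chi)$. A given $\rho>1$ is a root when

$$\chi=\frac\rho2\left(1+\frac1{M(\rho^2-1)+1}\right).$$

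For this value of $\chi$, the inequality $\rho\chi<1$ is equivalent to $\rho<\rho_0:=\sqrt{2-2/M}$.

At $\rho=\rho_0$, the other two roots solve $u^2-\frac{2}{M\rho_0}u-1=0$. This quadratic equals $1-4/M>0$ at $u=\rho_0$, and its positive root has the larger modulus. So both roots have modulus below $\rho_0$. Hence $\rho$ is simple and dominant when chosen slightly below $\rho_0$.

The eigenvector normalized by $\delta=1$ has

$$
\bar v=\frac1M\left(\frac{\sin\alpha}{\rho-1},\frac{\cos\alpha}{\rho+1}\right),\qquad v^{(2)}=\dots=v^{(M)}=\frac{Q\bar v}{\rho},\qquad Sv^{(1)}=v^{(2)}-\frac{n_-}{\rho}-n_+.
$$

Both $v^{(2)}$ and $Sv^{(1)}$ are positive multiples of $((\rho+1)\sin\alpha,\,-(\rho-1)\cos\alpha)$. This vector lies in $\operatorname{int}\mathcal W$ because $\rho\chi<1$. ∎

**Proof of Theorem 2.** Fix $M,\alpha,\rho,\mathbf v$ from Lemma 6. The accuracy $\epsilon\le1/4$ is chosen in Step 2.

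*Step 1: The objective.* Take $h$ and $s$ from Lemma 5, and set

$$
F(u)=\frac1{\eta d}\left(s\,h(u)+\frac\epsilon2\|u\|^2\right),\qquad s_0=s+1,\qquad \epsilon_0=\frac{\epsilon}{s_0}.
$$

The function $F$ is strongly convex and is minimized at zero. By (3), its smoothness constant is at most $s_0/(\eta d)\le\min\{L,1/\eta\}$. Its gradient steps are therefore nonexpansive and do not increase norms.

Consider a worker that starts a noiseless round at $u$. The first $\tau-d$ steps move it by at most $(\tau-d)s_0\|u\|/d\le\epsilon\|u\|$. Each remaining step differs from a step of $I-\frac sd\nabla h$ by at most $\epsilon\|u\|/d$. Thus

$$
\|y-u\|\le\epsilon\|u\|,\qquad \|z-Tu\|\le2\epsilon\|u\|. \tag{12}
$$

Let $\Phi$ denote one noiseless round, including the merge. It commutes with $Q$.

*Step 2: An expanding cone.* Decompose a state as $\mathbf x=a\mathbf v+\mathbf w+\mathbf b$. Here $\mathbf b\in(\Pi^\perp)^M$, and $\mathbf w$ lies in the $\mathcal A$-invariant complement of $\mathbf v$ in $\Pi^M$.

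Choose $\sqrt r<\rho_1<\rho_2<\rho$, with $\rho_1$ above the spectral radius on that complement. Choose a norm there such that $\|\mathcal A\mathbf w\|_*\le\rho_1\|\mathbf w\|_*$. Define

$$\mathcal K=\{a>0,\ \|\mathbf w\|_*\le\delta_1a,\ \|\mathbf b\|\le\delta_2a\}.$$

Fix $\delta_1$ so small that, throughout $\mathcal K$, the planar part of worker 1 lies in $S\mathcal W$ and the other planar parts lie in $\mathcal W$. We also require $\langle e_1,\bar x\rangle\ge c_1a$ for some $c_1>0$. Lemma 6 makes this possible.

Let $\mathbf x\in\mathcal K$ and $\|\mathbf e\|\le\epsilon a$. By (12), Lemma 5(a),(b) and nonexpansiveness of $T$, the planar part of $Q\Phi(\mathbf x)+\mathbf e$ is

$$\rho a\mathbf v+\mathcal A\mathbf w+O((\delta_2+\epsilon)a).$$

The merge acts on $\mathbf y$ through the map $\mathbf y\mapsto(1-\xi)\bar{\mathbf y}-\xi c\tilde{\mathbf y}$, which has norm at most one. By (12) and Lemma 5(c), the part outside the plane therefore has norm at most $\|\mathbf b\|+O(\epsilon a)$. The new coordinates satisfy

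$$
a'\ge(\rho-C(\delta_2+\epsilon))a,\qquad \|\mathbf w'\|_*\le(\rho_1\delta_1+C(\delta_2+\epsilon))a,\qquad \|\mathbf b'\|\le(\delta_2+C\epsilon)a.
$$

Here $C$ is independent of $\delta_2\le1$ and of $\epsilon,\eta,d,\tau$. Choose first $\delta_2$ and then $\epsilon$ sufficiently small. Since $1<\rho_1<\rho_2<\rho$, we obtain

$$
Q\Phi(\mathbf x)+\mathbf e\in\mathcal K,\qquad a'\ge\rho_2a. \tag{13}
$$

*Step 3: Growth survives the noise.* By nonexpansiveness, $j$ noisy steps and $j$ exact steps from the same point differ by at most $j\eta^2\sigma^2$ in mean square. Therefore

$$\mathbf x_{k+1}=\Phi(\mathbf x_k)+\mathbf e_k,\qquad \mathbb E\left[\|\mathbf e_k\|^2\mid\text{past}\right]\le4\nu.$$

Let $\mathcal D$ be the ball of radius $3\sqrt\nu$ about $2A\sqrt\nu\,\mathbf v$. Choose the constant $A\ge\rho_2/c_1$ so large that

$$
\mathcal D\subset\mathcal K\cap\{a\ge A\sqrt\nu\},\qquad \frac{4}{\epsilon^2A^2(1-\rho_2^{-2})}\le\frac12.
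$$

Suppose that $\mathbf x_1\in\mathcal D$. By Markov's inequality and a union bound, with conditional probability at least $1/2$,

$$\|\mathbf e_k\|\le\epsilon A\sqrt\nu\,\rho_2^{k-1}\quad\text{for all }k\ge1.$$

On this event, (13) applies inductively to $Q^{k-1}\mathbf x_k$. Since $Q$ preserves first coordinates,

$$
\langle e_1,\bar x_k\rangle\ge\sqrt\nu\,\rho_2^k\quad\text{for all }k\ge1. \tag{14}
$$

*Step 4: The noise starts the growth.* Put $\mathbf z^\circ=2A\sqrt\nu\,\mathbf v/\xi$. Define a measure $\mathbb P'$ by shifting the means of the last $d$ noise tuples of round 0 to

$$
\mathbf m_j=-\frac{\mathbf z^\circ}{\eta d}-\nabla F\left(\frac jd\mathbf z^\circ\right),\qquad j=0,\dots,d-1.
$$

If every noise equals its mean, then $\mathbf y_0=0$ and $\mathbf z_0=\mathbf z^\circ$, so $\mathbf x_1$ is the center of $\mathcal D$. The mean-square estimate of Step 3 also holds around this shifted trajectory. Hence $\mathbb P'(\mathbf x_1\in\mathcal D)\ge1-4/9>1/2$.

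We have $\|\mathbf m_j\|\le(1+s_0)\|\mathbf z^\circ\|/(\eta d)$ and $\tau\le2d$. The Gaussian likelihood ratio thus satisfies

$$
\mathbb E\left(\frac{d\mathbb P'}{d\mathbb P}\right)^2=\exp\left(\frac{4M}{\sigma^2}\sum_j\|\mathbf m_j\|^2\right)\le C_1,
$$

where $C_1$ depends only on $\xi,c,r,M$. Cauchy–Schwarz gives $\mathbb P(\mathbf x_1\in\mathcal D)\ge1/(4C_1)$. So (14) has probability at least $p_0=1/(8C_1)$, which proves (ii).

*Step 5: Almost sure divergence.* The last noise of a round enters the next state additively and has a positive density. The probability of reaching $\mathcal D$ in one round is therefore a positive, continuous function of the current state.

Let $\mathcal E$ be the event $\|\mathbf x_k\|\to\infty$. By Step 3 and the Markov property, $\mathbb P(\mathcal E\mid\mathbf x_0,\dots,\mathbf x_k)$ is bounded away from zero while $\mathbf x_k$ lies in any fixed ball. Lévy's zero-one law says that this probability tends to zero almost surely outside $\mathcal E$. But outside $\mathcal E$, the state visits some ball infinitely often. Hence $\mathbb P(\mathcal E)=1$, which proves (i).

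*Step 6: The averaged output.* Because $\partial_1h\le0$,

$$
\langle e_1,\bar x_{k,j}\rangle\ge(1-\epsilon/d)^j\langle e_1,\bar x_k\rangle-N_{k,j},
$$

where $N_{k,j}$ is a weighted sum of noises with $\mathbb EN_{k,j}^2\le\nu$. Also, $(1-\epsilon/d)^j\ge1-2\epsilon\ge1/2$ for $j\le\tau$.

Average over $k$ and $j$ on the event (14), and apply the triangle inequality in $L^2$. For $R\ge2$ this gives

$$
\left(\mathbb E\|\hat x\|^2\right)^{1/2}\ge\sqrt\nu\left(\frac{\sqrt{p_0}\,\rho_2^{R-1}}{2R}-1\right).
$$

Finally, $F(u)\ge\epsilon\|u\|^2/(2\eta d)$, $\nu/(\eta d)\ge\eta\sigma^2$ and $\rho_2^2>r$. This proves (iii) for a sufficiently large $R_0$. ∎

**Proof of Corollary 2.** If $\eta Ld\ge s_0$, Theorem 2(iii) gives a problem with error at least

$$\eta\sigma^2r^R\ge\frac1{L\tau}\cdot\frac{L^2B^2}{K}\cdot\tau^2=\frac{\tau LB^2}{K}.$$

Otherwise, take $F(x)=\mu x^2/2$ on $\mathbb R$ with $\mu=L\tau/(4s_0K)$. Use exact gradients and start at $B$. Since $\tau\le2d$, we have $\eta\mu K\le1/2$.

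All workers agree, and each merge returns a point between $z_k$ and $y_k$. Every iterate is therefore at least $B(1-\eta\mu)^K\ge B/2$. Hence

$$F(\hat x)\ge\frac{\mu B^2}{8}=\frac{\tau LB^2}{32s_0K}.\qquad∎$$
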